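\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\one{\mathbf{1}}
\def\be{\mathbf{e}}
\def\cM{\mathcal{M}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\fa{\mathfrak{a}}
\def\fg{\mathfrak{g}}
\def\fs{\mathfrak{s}}
\def\fM{\mathfrak{M}}
\def\fn{\mathfrak{n}}
\def\sC{\mathsf{C}}
\def\sV{\mathsf{V}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rsum}{{\textstyle\sum'}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
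\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Counting communities at the threshold]{Estimating the number of communities at the detectability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of negative eigenvalues of the Bethe Hessian is a standard estimate of the number of communities in a network. In block models of bounded average degree, it is known to find the communities whose signal exceeds the Kesten--Stigum threshold by a constant factor. We determine what happens at the threshold. For every irreducible supercritical block model of bounded average degree, with no assumption of equal expected degrees, the bottom of the spectrum undergoes the Baik--Ben Arous--P\'ech\'e transition in a window of width $n^{-1/3}$. The rescaled eigenvalues have the same limit as those of a Gaussian orthogonal matrix with finitely many critical spikes, whose strengths we compute. This gives the limit law of the estimate, a necessary and sufficient condition for it not to miss a community, and the law of the overlap between a critical eigenvector and the communities.
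\end{abstract}

\maketitle

\section{Introduction}

Most algorithms for community detection must be told how many communities to look for. Methods for choosing this number are usually judged under the stochastic block model (SBM) \cite{HLL} and its degree-corrected version (DCSBM) \cite{KN}. Among the fastest is the one suggested in \cite{SKZ} and studied by Le and Levina \cite{LL}. It counts the negative eigenvalues of the Bethe Hessian matrix $H(r)$, where $r$ is an estimate of $\sqrt d$ and $d$ is the average degree.

The limits of this estimator are best described in the model $G(n,\frac an,\frac bn)$, which has two equal communities, edge probability $a/n$ within them and $b/n$ between them. The labels can be estimated better than by chance exactly when $(a-b)^2>2(a+b)$ \cite{MNS1,Mas,MNS2}. This is the detectability, or Kesten--Stigum, threshold. Le and Levina proved consistency for $d\gg\log n$ and $(a-b)^2\ge 32(1+o(1))(a+b)$, and asked for the exact condition under which the number of communities can be estimated. Consistency was extended to all $d\to\infty$ in \cite{HXCB}. Building on \cite{BLM}, Stephan and Zhu \cite{SZ} reached every fixed $d\ge2$ and every fixed signal above the threshold, and Dong and McKenzie \cite{DM} reached every fixed $d>1$. These last two results assume equal expected degrees, and they move either $r$ or the cutoff for the eigenvalues by a negative power of $\log n$. They do not say how close to the threshold a community can be found, or what the estimator does there.

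For dense random matrices the corresponding question has a precise answer. An eigenvalue leaves the bulk through the transition of Baik, Ben Arous and P\'ech\'e (BBP) \cite{BBP}, whose limit laws in the real case were found by Bloemendal and Vir\'ag \cite{BV1,BV2}. Tracy--Widom limits for block models of large degree \cite{BS,Lei,HLY} are the basis of several tests for the number of communities. At bounded average degree, however, the extreme eigenvalues of the adjacency matrix come from nodes of high degree \cite{HM}. Random matrix behavior at the edge is known for regular graphs of fixed degree \cite{HMY}, but we know of no critical BBP law for a graph model of bounded average degree.

In this paper we show that the Kesten--Stigum threshold is a BBP transition of the Bethe Hessian, with exactly the Gaussian limit laws. The result holds for every $d>1$, any number of communities at the threshold, unequal expected degrees, and data-dependent choices of $r$. It answers the question of \cite{LL} for their estimator. In $G(n,\frac an,\frac bn)$ with $a>b$, the second community is found with probability tending to one if and only if
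\[
n^{1/3}\Big(\frac{(a-b)^2}{2(a+b)}-1\Big)\to\infty ,
\]
and when this quantity has a finite limit we obtain the limit law of the estimate.

The proof has two main parts. We first bound the resolvent of a centered Bethe Hessian at the edge of its spectrum, by adding the edges one at a time and moving a diagonal spectral parameter so that the resolvent is nearly a martingale and stays positive definite. This combines the method of characteristics \cite{vSW} with a barrier in the spirit of \cite{BSS}. A related flow was used in \cite{HK} for adjacency matrices of growing degree. We then delete one node to derive two families of identities. The first consists of the loop equations, which characterize the Airy process by a theorem of Bourgade and Huang \cite{BH}. The second shows that the edge eigenvectors of the centered matrix have independent Gaussian projections on the communities, and this produces the BBP law.

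\section{Preliminaries}

\subsection{The block model}
Let $\cT$ be a finite set of types and $\pi$ a probability vector on $\cT$ with positive entries. The labels $c_1,\dots,c_n$ are drawn independently from $\pi$. Given the labels, each pair $i\neq j$ is an edge independently with probability $P_{c_ic_j}/n$, where the symmetric nonnegative matrix $P$ may depend on $n$. Let $A$ be the adjacency matrix, $d_i$ the degrees, and $D=\diag(d_i)$.

A \emph{type function} is a real function $f$ on $\cT$. We write $\av f=\sum_a\pi_af(a)$, and we also write $f$ for the vector $(f(c_i))_{i\le n}$ or the diagonal matrix with these entries. The matrix $Q=P\diag(\pi)$ has real eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and eigenvectors $\phi_k$ with $\av{\phi_k\phi_l}=\delta_{kl}$. Put $d=\mu_1$, and let $h$ be the Perron eigenvector with $\av h=1$. If all expected degrees are equal, then $d$ is the average degree and $h=1$.

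\subsection{The Bethe Hessian matrix}\label{sec:BH}
The Bethe Hessian is
\[
H(r)=(r^2-1)I-rA+D .
\]
The estimators BHa and BHm of \cite{LL} count its negative eigenvalues at
\[
r_a=\Big(\frac1n\sum_id_i\Big)^{1/2}\qquad\text{and}\qquad r_m=\Big(\frac{\sum_id_i^2}{\sum_id_i}-1\Big)^{1/2}.
\]
The sums $\sum d_i$ and $\sum d_i(d_i-1)$ have variance $O(n)$ and means $n\av{Q\one}+O(1)$ and $n\av{(Q\one)^2}+O(1)$. Hence $r_a=\sqrt d+O_\P(n^{-1/2})$ if the expected degrees are equal, and $r_m=\sqrt d+O_\P(n^{-1/2})$ whenever $Q\one$ is proportional to $h$. The latter case includes every DCSBM obtained from an SBM with equal expected degrees by independent, identically distributed degree parameters $\theta_i>0$ that take finitely many values. There a type is a pair of a community and a value of $\theta$, and $h=\theta/\E\theta$.

\subsection{The spiked Airy process}
Let $X$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/n$, and let $\omega\in\R^q$. Denote by $\lambda_j$ the $j$th largest eigenvalue of
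\begin{equation}\label{eq:GOE}
X+\diag(1+\omega_1n^{-1/3},\dots,1+\omega_qn^{-1/3},0,\dots,0).
\end{equation}
By \cite{BV1,BV2}, the variables $n^{2/3}(\lambda_j-2)$ converge jointly in law to a sequence $\xi_1(\omega)\ge\xi_2(\omega)\ge\cdots$. For $q=0$ this is the Airy$_1$ process $\fa_1>\fa_2>\cdots$, and $\fa_1$ has the Tracy--Widom distribution function $F_1$.

Our proof also gives the following description of $\xi(\omega)$. Let $\fg_1,\fg_2,\dots$ be independent standard Gaussian vectors in $\R^q$, independent of $(\fa_j)$, and set
\begin{equation}\label{eq:limit}
\fs(w)=\lim_{y\to\infty}\Big[\sqrt{\ii y}+\sum_j\Big(\frac1{\fa_j-w}-\frac1{\fa_j-\ii y}\Big)\Big],\qquad
\fM_q(w)=\fs(w)I+\sum_j\frac{\fg_j\fg_j^T-I}{\fa_j-w}.
\end{equation}
The limit exists in probability (see Section~\ref{sec:key}), and the last series converges because $|\fa_j|\asymp j^{2/3}$. Write $n_-$ for the number of negative eigenvalues. Then $\xi(\omega)$ can be realized so that, outside a discrete set of $w\in\R$,
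\begin{equation}\label{eq:count}
\#\{j:\xi_j(\omega)>w\}=\#\{j:\fa_j>w\}+n_-\big(\fM_q(w)-\diag(\omega)\big).
\end{equation}
For $q=1$ the $\xi_j$ are the solutions of $\fM_1(\xi)=\omega$. Functions of this kind appear in \cite{BW,BGS} in the study of dense matrices.

\section{The spectrum at the threshold}

We make the following assumptions.

\begin{assumption}\label{as:model}
The vector $\pi$ is fixed, $P$ converges to an irreducible matrix, and $\lim d>1$.
\end{assumption}

\begin{assumption}\label{as:r}
The parameter $\hat r$, which may depend on the graph, satisfies $\hat r=\sqrt d\,(1+\alpha n^{-1/3})+o_\P(n^{-1/3})$ for some fixed $\alpha\in\R$.
\end{assumption}

\begin{assumption}\label{as:spikes}
The eigenvectors $\phi_k$ converge, and the limits
\[
v_k=\lim_{n\to\infty}n^{1/3}\big(\mu_k/\sqrt d-1\big)\in[-\infty,\infty]
\]
exist.
\end{assumption}

In the cases described in Section~\ref{sec:BH}, the choices $r_a$ and $r_m$ satisfy Assumption~\ref{as:r} with $\alpha=0$. Other values of $\alpha$ correspond to the factor $1+\eps$ in the theorems of \cite{LL}. Assumption~\ref{as:spikes} always holds along a subsequence.

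Let $K_+$ be the number of $k$ with $v_k=+\infty$. Call $k$ \emph{critical} if $v_k$ is finite, and let $q$ be the number of critical indices. Define
\begin{equation}\label{eq:param}
\sigma=\av{h^3}^{1/3},\qquad \beta=\frac{\alpha\av{h^2}}{\sigma^2},\qquad
\sV=\sigma\,\sC^{-1/2}\diag(v_k-\alpha)\,\sC^{-1/2}+\beta I ,
\end{equation}
where $\sC=(\av{h\phi_k\phi_l})$ and $k,l$ run over the critical indices. These quantities converge, and in limit statements we use the same letters for their limits.

\begin{theorem}[BBP transition at bounded degree]\label{thm:main}
Suppose Assumptions~\ref{as:model}--\ref{as:spikes} hold. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $H(\hat r)$, and let $\omega\in\R^q$ be the vector of eigenvalues of $\sV$. Then $n^{2/3}\lambda_j\to-\infty$ in probability for $j\le K_+$, and
\[
\Big(\frac{n^{2/3}\lambda_{K_++j}}{\sigma(d-1)}\Big)_{j\ge1}\ \Longrightarrow\ \big(\beta^2-\xi_j(\omega)\big)_{j\ge1}
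\]
in the sense of finite-dimensional distributions. The same holds for $H(-\hat r)$ if $\mu_k$ is replaced by $-\mu_k$ in the definition of $v_k$.
\end{theorem}

The last sentence covers disassortative communities. With equal expected degrees we have $\sigma=1$, $\beta=\alpha$ and $\omega_k=v_k$, so the limit does not depend on $d$ or on the community sizes. In the DCSBM of Section~\ref{sec:BH} we have $\sC=(\av{h^3}/\av{h^2})I$. This gives $\beta=\kappa\alpha$ and $\omega_k=\kappa v_k$ with $\kappa=\E\theta^2/(\E\theta^3)^{2/3}\le1$, so degree heterogeneity widens the window by the factor $1/\kappa$.

The next result says how much an eigenvector reveals about a critical community. Its squared correlation with the community vector has exact order $n^{-1/3}$ and remains random in the limit.

\begin{theorem}[Critical eigenvectors]\label{thm:vec}
In the setting of Theorem~\ref{thm:main}, suppose that $k$ is the only critical index. Let $\psi_j$ be a unit eigenvector of $H(\hat r)$ for $\lambda_{K_++j}$. Then, jointly in $j$ and with the eigenvalues,
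\[
n^{1/3}\Big(\frac1{\sqrt n}\sum_i\phi_k(c_i)\psi_j(i)\Big)^2\ \Longrightarrow\ \frac{\sigma^2}{\sC}\Big(\sum_l\frac{\fg_l^2}{(\fa_l-\xi_j)^2}\Big)^{-1},
\]
where $\xi_1>\xi_2>\cdots$ are the solutions of $\fM_1(\xi)=\omega$.
\end{theorem}

The key result behind both theorems is Theorem~\ref{thm:key} in Appendix~\ref{app:main}. It gives the joint limit of the edge eigenvalues of a centered Bethe Hessian and of its resolvent on the span of the communities.

\section{Consistency}

Let $\hat K$ be the number of negative eigenvalues of $H(\hat r)$.

\begin{corollary}[Law of the estimate and the exact condition]\label{cor}
Suppose Assumptions~\ref{as:model} and \ref{as:r} hold.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:spikes}, $\hat K$ converges in law to $K_++\#\{j:\xi_j(\omega)>\beta^2\}$.
\item For each $k\le|\cT|$, we have $\P(\hat K\ge k)\to1$ if and only if $n^{1/3}(\mu_k/\sqrt d-1)\to\infty$.
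\end{enumerate}
\end{corollary}

\begin{proof}
A fixed $w\in\R$ is almost surely not an Airy point. Given all other variables, $\det(\fM_q(w)-\diag(\omega))$ is a nonzero polynomial in $\fg_1,\dots,\fg_q$. So by \eqref{eq:count} no $\xi_j$ has an atom, and (i) follows from Theorem~\ref{thm:main}.

For (ii), pass to subsequences on which Assumption~\ref{as:spikes} holds. If $v_k=\infty$, then $K_+\ge k$. Otherwise $K_+<k$, and it suffices to show that $\P(\xi_1(\omega)\le0)>0$. The event $\fa_1<0$ has positive probability, and on it
\[
\fM_q(0)=\fs(0)I+\sum_j(I-\fg_j\fg_j^T)/|\fa_j|.
\]
We have $\sum|\fa_j|^{-1}=\infty$ and $\sum|\fa_j|^{-2}<\infty$. If sufficiently many of the first $\fg_j$ have norm below $1/2$ and the rest of the series has norm below $1$, then $\fM_q(0)\succ\diag(\omega)$. This has positive conditional probability, and \eqref{eq:count} completes the proof.
\end{proof}

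As an example, take $K$ communities with $\pi$ uniform, and edge probabilities $a/n$ within and $b/n$ between them, where $a>b$. Suppose that
\[
\frac{(a-b)^2}{K(a+(K-1)b)}=1+(2v+o(1))n^{-1/3}.
\]
Then $K_+=1$ and $q=K-1$. For both BHa and BHm, $\hat K-1$ has the same limit law as the number of eigenvalues above $2$ of the matrix \eqref{eq:GOE} with $\omega=(v,\dots,v)$.

Suppose instead that $P$ has rank $K$ and that all its $K$ nonzero signals lie above the window, meaning $v_K=\infty$. Then $\P(\hat K=K)\to F_1(\beta^2)$. By a diagonal argument, the estimate becomes consistent if $\alpha$ tends to infinity slowly enough. At $\alpha=0$ the limit is $F_1(0)\approx0.83$, which accounts for the extra negative eigenvalue seen numerically in \cite{DM}. If $v_K<\infty$, the proof of Corollary~\ref{cor} shows that the estimate is too small with positive limiting probability, for every $\alpha$.

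\section{Discussion}

The Bethe Hessian estimator resolves communities down to distance $n^{-1/3}$ from the Kesten--Stigum threshold. Inside this window its errors have the same law as in a Gaussian matrix, however close $d$ is to one.

The condition in Corollary~\ref{cor} is exact for this estimator, and is not an information-theoretic bound. With many communities, exhaustive search can detect structure strictly below the threshold \cite{BMNN}. For the non-backtracking estimator of \cite{LL} we obtain only one direction. The number of real non-backtracking eigenvalues above $\hat r$ is at least $\hat K$ \cite[Lemma~5.4]{MRW}, so that count also finds every community above the window. We expect the two counts to have the same limit at $\alpha=0$ when expected degrees are equal. Proving this would require the joint law of the spectra for different values of $\alpha$.

\appendix

\section{Proof of Theorems~\ref{thm:main} and \ref{thm:vec}}\label{app:main}

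Let $r=\sqrt d(1+\alpha n^{-1/3})$ and $t=1/r$. For $H(-\hat r)$, reverse the signs of $r$ and $\hat r$; nothing below uses the sign of $t$. Let $\bar A_{ij}=-\log(1-P_{c_ic_j}/n)$ for all $i,j$, including $i=j$. We work with the centered matrix
\begin{equation}\label{eq:M}
M=M(t)=\frac{H(r)}{r^2-1}+t\bar A=I+\frac{t^2D-tA}{1-t^2}+t\bar A
\end{equation}
and its resolvent $G(z)=(M-z)^{-1}$. Put $\Delta_i=G_{ii}-1$. We use the coordinate
\[
z(w)=\sigma n^{-2/3}(\beta^2-w),
\]
and write the eigenvalues of $M$ as $z(x_j)$ with $x_1\ge x_2\ge\cdots$. For $a\in\cT$ let $\one_a$ be the indicator of type $a$ and $f_a=\one_a/\sqrt{\pi_ah(a)}$, so that $\av{hf_af_b}=\delta_{ab}$. With $G=G(z(w))$, define
\[
s(w)=\beta-\sigma n^{-2/3}\tr(G-I),\qquad \cM_{ab}(w)=\beta\delta_{ab}-\sigma n^{-2/3}f_a^T(G-I)f_b .
\]
By the spectral theorem, there are real constants and real vectors $u_j$ such that
\begin{equation}\label{eq:form}
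s(w)=\text{const}+\sum_j\frac1{x_j-w},\qquad \cM(w)=\text{const}+\sum_j\frac{u_ju_j^T}{x_j-w}.
\end{equation}

\begin{theorem}[Limit of the centered resolvent]\label{thm:key}
Under Assumption~\ref{as:model}, $((x_j),\cM)$ converges in law to $((\fa_j),\fM_{|\cT|})$, coordinatewise for the points and locally uniformly on $\C\setminus\R$ for the functions. The same holds in two further cases:
\begin{enumerate}[(a)]
\item for $M(1/\hat r)$ in place of $M$, under Assumption~\ref{as:r};
\item for $M=2I-X$ with $X$ from the GOE, $\sigma=1$, $\beta=0$, and the $f_a/\sqrt n$ distinct coordinate vectors.
\end{enumerate}
\end{theorem}

By Skorokhod's theorem we may take this convergence to be almost sure. It then extends to every real $w\notin\{\fa_j\}$. Indeed, \eqref{eq:form} bounds $\cM$ near $w$ in terms of $\cM(\ii)$ and the distance to the poles, so Vitali's theorem applies.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
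Take $t=1/\hat r$ and $M=M(t)$, so that $H(\hat r)=(\hat r^2-1)(M-t\bar A)$. Let $\Phi$ be the $n\times|\cT|$ matrix with columns $\phi_k/\sqrt n$. Then $\bar A=\Phi\Lambda\Phi^T$ with $\Lambda=\diag(\mu_k)+O(1/n)$, and $\Phi^T\Phi=I+O_\P(n^{-1/2})$. Write $\phi_k=\sum_aR_{ak}f_a$, so that $R^TR=(\av{h\phi_k\phi_l})$. For $w\notin\{\fa_j\}$, the matrix $B=\Phi^TG(z(w))\Phi$ satisfies
\[
B=I-\sigma^{-1}n^{-1/3}R^T(\cM(w)-\beta I)R+o(n^{-1/3}).
\]
Therefore
\begin{equation}\label{eq:secular}
n^{1/3}(B^{-1}-t\Lambda)=\sigma^{-1}R^T(\fM_{|\cT|}(w)-\beta I)R+\diag\big(n^{1/3}(1-t\mu_k)\big)+o(1).
\end{equation}
The entries of the diagonal matrix tend to $\alpha-v_k$. Let $R_*$ consist of the critical columns of $R$, and let $U=R_*\sC^{-1/2}$, which has orthonormal columns. The critical block of \eqref{eq:secular} tends to
\[
\sigma^{-1}\sC^{1/2}\big(U^T\fM_{|\cT|}(w)U-\sV\big)\sC^{1/2}.
\]
Its imaginary part is positive definite for $\operatorname{Im}w>0$, so it is singular only on a discrete set.

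Now let $w$ be real and $z=z(w)$. For large $n$ we have $B\succ0$, so $\R^n$ is the direct sum of $\ker\Phi^T$ and the range of $G\Phi$. These spaces are orthogonal for both quadratic forms $M-z$ and $M-t\bar A-z$. The forms agree on the first space. On the second their matrices are $B$ and $B(B^{-1}-t\Lambda)B$. Hence
\[
n_-(M-t\bar A-z)=n_-(M-z)+n_-(B^{-1}-t\Lambda).
\]
Taking the Schur complement of the diverging block in \eqref{eq:secular}, we obtain, outside a discrete set of $w$,
\[
n_-(M-t\bar A-z(w))\to K_++\#\{j:\fa_j>w\}+n_-\big(U^T\fM_{|\cT|}(w)U-\sV\big).
\]
By rotation invariance of the $\fg_j$, this function of $w$ has the law of $K_+$ plus the right side of \eqref{eq:count}.

The same argument applies to \eqref{eq:GOE} by Theorem~\ref{thm:key}(b), with $t\Lambda=I+n^{-1/3}\diag(\omega)$. It shows that the right side of \eqref{eq:count} has the law of the counting function of $\xi(\omega)$. Convergence of counting functions on a dense set gives convergence of the ordered points.
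\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vec}]
For nonreal $w$ we have $\Phi^T(M-t\bar A-z)^{-1}\Phi=(B^{-1}-t\Lambda)^{-1}$. Let $z(y_l)$ and $\chi_l$ be the eigenvalues and unit eigenvectors of $M-t\bar A$. Taking the $(k,k)$ entry and using \eqref{eq:secular}, we get
\[
\sum_l\frac{n^{-2/3}(\phi_k^T\chi_l)^2}{w-y_l}\ \longrightarrow\ \frac{\sigma^2}{\sC\,(\fM_1(w)-\omega)},\qquad \fM_1=U^T\fM_{|\cT|}U .
\]
Hence the measures $\sum_ln^{-2/3}(\phi_k^T\chi_l)^2\delta_{y_l}$ converge vaguely. The limit has mass $\sigma^2/(\sC\,\fM_1'(\xi_j))$ at $\xi_j$, and $\fM_1'(\xi)=\sum_l\fg_l^2/(\fa_l-\xi)^2$. The $\xi_j$ are distinct and $y_{K_++j}\to\xi_j$, so the individual masses converge.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}\label{sec:key}
We need two propositions, whose proofs are postponed to Appendices~\ref{app:flow} and \ref{app:loop}. Except in Appendix~\ref{app:flow}, $X\lesssim Y$ means $|X|\le n^{o(1)}Y$ with a deterministic $o(1)$. Type functions are understood to be bounded uniformly in $n$.

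\begin{proposition}[Resolvent bounds]\label{prop:bounds}
There are $L=n^{o(1)}$ with $L\to\infty$ and an event $\Omega$, invariant under permutations of the nodes, such that $\P(\Omega^c)\le n^{-0.9}$ and the following holds on $\Omega$. We have $M\succeq-Ln^{-2/3}I$. For all $z$ with $|z|\le L^2n^{-2/3}$ and $|\operatorname{Im}z|\ge L^{-1}n^{-2/3}$, all nodes $i$ and all type functions $f,\tilde f$,
\begin{gather}
\sum_j|G_{ij}|^2\lesssim n^{1/3},\qquad \sum_j|G_{ij}|^4\lesssim1,\qquad \sum_j|\Delta_j|^2\lesssim n^{2/5},\qquad\sum_j|\Delta_j|^4\lesssim1,\label{eq:b1}\\
\sum_jf(c_j)\Delta_j\lesssim n^{2/3},\qquad \|Gf\|_\infty\lesssim n^{1/6},\qquad f^T(G-I)\tilde f\lesssim n^{2/3}.\label{eq:b2}
\end{gather}
The same holds, on an event $\Omega^\circ$, for the graph with node $n$ deleted.
\end{proposition}

Write $F[w,w']=(F(w)-F(w'))/(w-w')$, extended by continuity, and put $T=\cM-sI$.

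\begin{proposition}[Loop equations]\label{prop:loop}
Fix $k\ge0$ and $\eta>0$. Uniformly over $w,w_1,\dots,w_k$ in the set $\{|w|\le L^{3/2},\ |\operatorname{Im}w|\ge\eta\}$,
\begin{equation}\label{eq:L}
\E\one_\Omega\Big[\big(s(w)^2+s'(w)-w\big)\prod_js(w_j)+2\sum_j\partial_{w_j}s[w,w_j]\prod_{i\ne j}s(w_i)\Big]=O(n^{-1/13}).
\end{equation}
Let $\Psi$ be $1$ or a smooth compactly supported function of the values of $s$ at finitely many fixed nonreal points. For any types $a,b,a_j,b_j$, and with $T_j=T_{a_jb_j}(w_j)$,
\begin{equation}\label{eq:S}
\E\one_\Omega\Psi\Big[T_{ab}(w)\prod_jT_j-\sum_j\big(\delta_{aa_j}\cM_{bb_j}+\delta_{ab_j}\cM_{ba_j}\big)[w,w_j]\prod_{i\ne j}T_i\Big]=O(n^{-1/13}).
\end{equation}
\end{proposition}

We also use the following special case of \cite[Theorem~1.12]{BH}.

\begin{theorem}[Bourgade and Huang]\label{thm:BH}
Consider a sequence of random functions $s$ of the form \eqref{eq:form} and events $\Omega$ with $\P(\Omega)\to1$, such that $\one_\Omega s(w)$ has finite moments of all orders. Suppose that for every $k$ the left side of \eqref{eq:L} tends to zero, uniformly on compact subsets of $\C\setminus\R$. Then $\sum_j\delta_{x_j}$ converges in law to the Airy$_1$ process in the vague topology.
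\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
We omit $\one_\Omega$ from expectations. Steps 1 and 3 use recursive moment estimates, as in \cite{LS,BH}.

\emph{Step 1: the limit of $s$.} Let $\eta=\operatorname{Im}w>0$ and $w'\in\{w,\bar w\}$. By \eqref{eq:form},
\begin{equation}\label{eq:ward}
|s'(w)|\le\frac{\operatorname{Im}s(w)}\eta,\qquad|\partial_{w'}s[w,w']|\le\frac{\operatorname{Im}s(w)}{\eta^2},\qquad\|\cM[w,w']\|\le\frac{\|\cM(w)\|}\eta .
\end{equation}
Choose the product in \eqref{eq:L} to be $s^{p-2}\bar s^p$ and the product in \eqref{eq:S} to be $T_{ab}^{p-1}\bar T_{ab}^p$. For fixed $w$ this gives
\[
\E|s|^{2p}\le C\E(1+|s|)^{2p-1},\qquad \E\|T\|^{2p}\le C\E(1+|s|+\|T\|)^{2p-1}.
\]
So all moments of $s(w)$ and $\cM(w)$ are bounded in $n$. By \eqref{eq:form}, the pair $(s,\cM)$ is then tight for locally uniform convergence. Consider a subsequential limit, denoted by the same letters in this step and the next. It satisfies \eqref{eq:L} and \eqref{eq:S} with no error. The function $s$ is a Nevanlinna function, and its measure is the Airy$_1$ process by Theorem~\ref{thm:BH}.

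Put $Y=s(w)^2-w$. For $w=\ii y$, equation \eqref{eq:L} with the factor $\bar Y$ gives
\[
\E|Y|^2\le y^{-1}\E|Y||s|+4y^{-2}\E|s|^2 .
\]
Since $|s|^2\le y+|Y|$, we get $\E|Y|^2\to0$ as $y\to\infty$. Since $\operatorname{Im}s\ge0$, it follows that $s(\ii y)-\sqrt{\ii y}\to0$ in probability. Thus the Nevanlinna representation of $s$ has no linear term, and $s=\fs$ as defined in \eqref{eq:limit}.

\emph{Step 2: the limit of $\cM$.} As $\Psi$ is arbitrary, \eqref{eq:S} holds conditionally on $s$. For distinct spectral parameters, it expresses each conditional moment of $T$ of order $k+1$ through moments of order at most $k$. By continuity it therefore determines all conditional moments. The series $\sum_j(\fg_j\fg_j^T-I)/(\fa_j-w)$ satisfies the same recursion, because
\[
\E\big[(\fg(a)\fg(b)-\delta_{ab})F(\fg)\big]=\E\big[\fg(b)\,\partial_aF(\fg)\big]
\]
for a standard Gaussian vector $\fg$. Given $(\fa_j)$, this series has a finite exponential moment, so its moments determine its finite-dimensional laws. Hence $(s,\cM)$ has the law of $(\fs,\fM_{|\cT|})$.

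\emph{Step 3: no point escapes to $+\infty$.} Return to finite $n$. Let $w=E+\ii$ with $1\le E\le L^{3/2}-1$, and $Y=s(w)^2-w$. We claim that
\begin{equation}\label{eq:imbound}
(|s|+\sqrt E)\operatorname{Im}s\le C(1+|Y|).
\end{equation}
If $|Y|\ge E/2$, this follows from $|s|^2\le5|Y|$. Otherwise $(\operatorname{Re}s)^2\ge E/2$ and $|s|^2\le3E$, and it follows from $2\operatorname{Re}s\operatorname{Im}s=1+\operatorname{Im}Y$. Now \eqref{eq:L} with the factor $Y\bar Y^2$, together with \eqref{eq:ward} and \eqref{eq:imbound}, gives
\[
\E|Y|^4\le CE^{-1/2}\E(1+|Y|)^4+C\E(1+|Y|)^3 .
\]
So $\E|Y|^4\le C$ for $E\ge E_0$, a large constant. A point $x_j\in[E,E+1]$ forces $\operatorname{Im}s\ge1/2$, which by \eqref{eq:imbound} has probability at most $CE^{-2}$ within $\Omega$. On $\Omega$ we have $x_1\le\beta^2+L/\sigma$. Summing over integers $E$ shows that $x_1$ is bounded above in probability. Vague convergence therefore implies coordinatewise convergence of $(x_j)$, and the first assertion is proved.

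\emph{Step 4: the GOE.} Here Gaussian integration by parts gives the classical loop equation, which is \eqref{eq:L} with no error and with $n^{-1/3}ws(w)$ added to the first bracket. The added term is harmless in Step 1. The function $\cM^{\fg}=sI+\sum_j(\fg_j\fg_j^T-I)/(x_j-w)$ satisfies \eqref{eq:S} exactly, and $x_1$ is tight. So Steps 1 and 2 give the limit of $((x_j),\cM^\fg)$. The eigenvectors are Haar distributed and independent of the eigenvalues. We can therefore realize $\cM-n^{1/3}I$ as $J^{-1/2}(\cM^\fg-n^{1/3}I)J^{-1/2}$, where $J=n^{-1}\sum_{j\le n}\fg_j\fg_j^T=I+O_\P(n^{-1/2})$. This proves (b).

\emph{Step 5: a random parameter.} For $y\in[-1,1]$ let $r_y=r+y\sqrt d\,n^{-1/3}$. The matrix $(r^2-1)M(1/r)$ is the sum of $D-rA$, which is affine in $r$, and of a function of $r$ with bounded second derivative. So there is an affine family $M_y$ with $M_0=M$ such that, in operator norm,
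\[
M(1/r_y)=\kappa_yM_y+O(y^2n^{-2/3}),\qquad \kappa_y=\frac{r^2-1}{r_y^2-1}=1+O(|y|n^{-1/3}).
\]
Apply the first assertion at $r_{-1}$, $r_0$ and $r_1$. On an event of probability as close to one as we wish, $M_y-z\succ0$ for $y\in\{-1,0,1\}$ and all $z=z(w)$ with $w\ge w_0$, a large constant. Since the family is affine,
\[
(1-|y|)(M_0-z)\preceq M_y-z\preceq(1+|y|)(M_0-z)\qquad(|y|\le1).
\]
We have $\hat r=r_{\hat y}$ with $\hat y=o_\P(1)$. Hence replacing $r$ by $\hat r$ changes each $x_j$ by $o_\P(1)$.

Let $x$ be a unit vector in the span of the $f_a$, and fix $w>w_0$. The function $F(y)=x^T(M_y-z)^{-1}x$ is convex on $[-1,1]$. By the first assertion and monotonicity of the matrix inverse, $F(0)=1+O_\P(n^{-1/3})$ and $F(\pm1)\le1+O_\P(n^{-1/3})$. Convexity gives $F(\hat y)-F(0)=o_\P(n^{-1/3})$. Let $\hat\cM$ be defined from $M(1/\hat r)$. Using monotonicity again, $\hat\cM(w)$ lies between $\cM(w-\eta)$ and $\cM(w+\eta)$ up to $o_\P(1)$, for every small fixed $\eta>0$. So $\hat\cM(w)-\cM(w)\to0$ in probability for all $w>w_0$. By \eqref{eq:form}, the values at two such points bound $\hat\cM$ locally on $\C\setminus(-\infty,w_0]$. Vitali's theorem extends the convergence to this set, which proves (a).
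\end{proof}

\section{Proof of Proposition~\ref{prop:bounds}}\label{app:flow}

Notation introduced in this appendix is local to it. Fix $\delta\in(0,1/100]$ and then $\eps>0$ sufficiently small. Here $X\lesssim Y$ means $|X|\le Cn^{C'\eps}Y$ with an absolute constant $C'$. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-p})$ for every $p$.

Condition on labels whose counts satisfy $|n_a-\pi_an|\le\sqrt n\log n$, which holds with overwhelming probability. We use nothing else about them, so the proof also covers $n-1$ nodes. Rescale $h$ so that $\min h=1$. Then, entrywise,
\begin{equation}\label{eq:crit}
t^2\bar Ah=(1+O(n^{-1/3}))h .
\end{equation}
Let $\tau_0=n^{-1/3+\delta}$ and $\be_a=\one_a/\sqrt{n_a}$. Let $\cX$ consist of the vectors $\be_a$ and the coordinate vectors, which we identify with the nodes.

\begin{lemma}\label{lem:flow}
With probability at least $1-n^{-0.91}$ there is a real diagonal matrix $Z$ with $\|Z\|\le C\tau_0^2$ such that $G_*=(M-Z)^{-1}$ is positive definite and the following holds. With $\Delta_i=(G_*)_{ii}-1$, for all $x\in\cX$ and $a,b\in\cT$,
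\begin{gather*}
\|G_*x\|_2^2\lesssim n^{1/3},\qquad\|G_*x\|_4\lesssim1,\qquad\sum_i\Delta_i^2\lesssim n^{2/5},\qquad\sum_i\Delta_i^4\lesssim1,\\
\sum_{c_i=a}\Delta_i\lesssim n\tau_0,\qquad\|G_*\be_a\|_\infty\lesssim n^{-1/3},\qquad\be_a^T(G_*-I)\be_b\lesssim\tau_0 .
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
Take $L=n^{3\delta}$. Then $M\succ Z\succeq-Ln^{-2/3}I$. The identity
\[
G(z)=G_*+G_*\big[(z-Z)+(z-Z)G(z)(z-Z)\big]G_*
\]
and $\|G(z)\|\le Ln^{2/3}$ give $|x^T(G(z)-G_*)x'|\le n^{-1/3+C\delta}$ for $x,x'\in\cX$. So \eqref{eq:b1} and \eqref{eq:b2} hold up to factors $n^{C\delta}$. Let $\delta\to0$ slowly enough with $n$, and let $\Omega$ be the event that the resulting bounds hold.
\end{proof}

The rest of this appendix proves Lemma~\ref{lem:flow}.

\subsection{Adding the edges}
Give each pair $i<j$ a Poisson clock of rate $\bar A_{ij}$. The pairs whose clocks ring during $[0,1]$ form the block model. Start from the empty graph, add the edges as they ring, and set
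\[
G(s)=\Big(I+\frac{t^2D(s)-tA(s)}{1-t^2}+st\bar A-Z(s)\Big)^{-1},\qquad Z(0)=-\tau_0h,\qquad\dot Z=-t^2\diag(\bar A\Delta).
\]
Here $\Delta$ is the vector with entries $G_{ii}(s)-1$. We write $G_i$ for the $i$th column of $G$, and $X_S$ for the principal submatrix of $X$ on a set $S$.

Adding the edge $S=\{i,j\}$ adds the block $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)^{-1}-I$ to $G^{-1}$. By the Woodbury formula, the jump of $G$ is
\begin{equation}\label{eq:jump}
\nabla G=G_{\cdot S}RG_{S\cdot},\qquad R=\frac1{\mathsf d_{ij}}\begin{pmatrix}t^2\Delta_j&t(1-tG_{ij})\\t(1-tG_{ij})&t^2\Delta_i\end{pmatrix},
\end{equation}
where $\mathsf d_{ij}=(1-tG_{ij})^2-t^2\Delta_i\Delta_j$. The added block has one negative eigenvalue, and $\det G^{-1}$ is multiplied by $\mathsf d_{ij}/(1-t^2)$. So $G$ stays positive definite if $\mathsf d_{ij}>0$.

Put $V=GhG$. For $x\in\cX$ and $a\in\cT$ define
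\begin{gather*}
Y_x=x^TVx,\qquad S_x=\sum_vh_v(Gx)_v^4,\qquad \bar Y_a=\frac{\sum_{c_i=a}Y_i}{n_ah(a)},\qquad\bar S_a=\frac{\sum_{c_i=a}S_i}{n_ah(a)},\\
\nu=\max_j\frac{t^2}{h_j}\sum_i\bar A_{ji}Y_i,\qquad\rho(s)=\exp\Big(-\int_0^s\nu\Big),\qquad N_x=1+S_x+\rho Y_x .
\end{gather*}
Also set
\[
\tau(s)=\frac{1-s+\tau_0}2,\qquad\varphi(y)=y^4+n^{-2/5}y^2,\qquad\Psi=n^{2\eps}+\sum_i\varphi(\Delta_i).
\]
Fix $\vartheta\in(\lim t^2,1)$ and a large constant $C_1$, chosen in Step 8. We stop the process at time $1$, or earlier when one of the following inequalities first fails:
\begin{equation}\label{eq:stop}
\begin{gathered}
\rho>\tau,\qquad\rho\bar Y_a<2,\qquad\rho^3\tr(hG)^3<2\tr h^3,\qquad\bar S_a<2/(1-\vartheta),\qquad d_i<n^\eps,\\
N_x<n^\eps,\qquad\|G\be_a\|_\infty<n^{\eps-1/3},\qquad\Psi<n^{3\eps},\qquad x^TGx<C_1 .
\end{gathered}
\end{equation}
They all hold at time $0$.

Let $\kappa>0$ be a constant, small in terms of $C_1$. Call a pair \emph{safe} if
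\[
\max(|\Delta_i|,|\Delta_j|)\le\kappa,\qquad\text{or}\qquad|G_{ij}|\le\kappa\ \text{ and }\ \min(|\Delta_i|,|\Delta_j|)\le\kappa .
\]
Positivity gives $G_{ij}^2\le G_{ii}G_{jj}$, so a safe pair has $\mathsf d_{ij}\ge(1-|t|)^2/2$. In particular, edges that close short cycles are allowed. We ignore rings at unsafe pairs and at existing edges, and set $R=0$ for them. Then $G$ remains positive definite, since between jumps it is continuous and bounded.

By \eqref{eq:stop} there are $\lesssim1$ nodes with $|\Delta_i|>\kappa$, and each $i$ has $\lesssim1$ nodes $j$ with $|G_{ij}|>\kappa$. So there are $\lesssim1$ unsafe pairs at any time, and one of them rings before the stop with probability $\lesssim1/n$. It remains to show that the process reaches time $1$, and to bound $Z(1)$ and the two averages in the lemma. The degree condition holds with overwhelming probability.

\subsection{The drift}
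All estimates below hold before the stop. Write $\rsum=\sum_{i<j}\bar A_{ij}$, and note that $\bar A_{ij}\le C/n$. For a process $X$, let $\cL X=\dot X+\rsum\nabla X$ be its drift, and let $\Gamma X=\rsum(\nabla X)^2$. We write $\fn$ for any function that is $\lesssim n^{-\delta/2}/\tau$. Thus $\int_0^1\fn=o(1)$, and both $n^{-1/6}\tau^{-3/2}$ and $n^{-1/3}\tau^{-2}$ are of this form. We use two tools.

\begin{enumerate}
\item[(F)] If $|\nabla X|\le b$ and $\int\Gamma X\le b^2$ up to a given time, then up to that time $|X-X(0)-\int\cL X|\le b\log^2n$ with overwhelming probability. This is Freedman's inequality \cite{Fr}. Applying it at the $O(\log n)$ times at which $\tau$ halves, we may let $b$ depend polynomially on $\tau$.
\item[(G)] If $X\ge0$ and $\cL X\le C(1+\fn)X$, then the stopped value has mean at most $C'X(0)$, by Gronwall's inequality.
\end{enumerate}

By \eqref{eq:stop}, all entries $x^TGx'$ with $x,x'\in\cX$ are bounded by $C_1$. Moreover
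\begin{equation}\label{eq:basic}
\|Gx\|_2^2\lesssim\frac1\rho,\qquad\|Gx\|_3^3\lesssim\frac1{\sqrt\rho},\qquad(\tr G^3)^{1/3}\lesssim\frac{n^{1/3}}\rho,\qquad\frac1n\sum_i\Delta_i^2\lesssim n^{-3/5},\qquad\nu\lesssim\frac1\rho .
\end{equation}
The third bound also controls $\|G\|$. By H\"older's inequality, a product of $k\ge2$ factors $G$ and bounded diagonal matrices has Frobenius norm $\lesssim(n^{1/3}/\rho)^k$ and entries $\lesssim(n^{1/3}/\rho)^{k-2}/\rho$.

Let $\eta_{ij}=|G_{ij}|+A_{ij}+|\Delta_i\Delta_j|$. Ignored pairs have $\eta_{ij}\ge\kappa^2$, so for every pair
\begin{equation}\label{eq:R}
|R_{ij}-t|\le C\eta_{ij},\qquad|R_{ii}-t^2\Delta_j|\le C\eta_{ij}|\Delta_j|,\qquad|R_{ii}|\le C|\Delta_j| .
\end{equation}
By \eqref{eq:basic}, $n^{-1}\sum_j\eta_{ij}^2\lesssim n^{-3/5}$ for each $i$, and $n^{-2}\sum_{i,j}\eta_{ij}^2\lesssim(n\tau)^{-1}$.

Between jumps, $\dot G=G(\dot Z-t\bar A)G$. This cancels the leading part of the mean jump. Indeed $\cL G=G\cE G$, where
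\[
\cE_{ij}=\bar A_{ij}(R_{ij}-t)\quad(i\ne j),\qquad\cE_{ii}=\sum_{j\ne i}\bar A_{ij}(R_{ii}-t^2\Delta_j)+O(1/n),
\]
and $R$ is the matrix of the pair $\{i,j\}$. By \eqref{eq:R}, the off-diagonal part of $\cE$ has Frobenius norm $\lesssim(n\tau)^{-1/2}$. By Cauchy--Schwarz, $|\cE_{ii}|\lesssim n^{-3/5}$ and $n^{-1}\sum_i|\cE_{ii}|\lesssim n^{-4/5}\tau^{-1/2}$. Hence, for $x,x'\in\cX$,
\begin{equation}\label{eq:E}
\|\cE\|\lesssim(n\tau)^{-1/2},\qquad\|G\|\|\cE\|\le\fn,\qquad x^TG\cE Gx'\lesssim n^{-1/2}\tau^{-3/2}.
\end{equation}

\subsection{Averaged quantities}
Let $V^a=G\one_aG$.

\emph{Step 1: the averages of $\Delta$.} Let $m_a=n^{-1}\sum_{c_i=a}\Delta_i$. Then $\cL m_a=n^{-1}\tr V^a\cE$ and $\nabla m_a=n^{-1}\tr RV^a_S$. Treating diagonal and off-diagonal entries separately gives
\[
\cL m_a\lesssim n^{-5/6}\tau^{-5/2}+n^{-4/5}\tau^{-3/2},\qquad\nabla m_a\lesssim(n\tau)^{-1},\qquad\Gamma m_a\lesssim n^{-5/3}\tau^{-4}+n^{-8/5}\tau^{-2}.
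\]
By (F), $m_a-m_a(0)\lesssim n^{-5/6}\tau^{-3/2}+n^{-4/5}\tau^{-1/2}$. This is $o(\tau_0)$, and its time integral is $o(\tau_0^2)$. Since $\Delta(0)=-\tau_0h+O(\tau_0^2)$, we get $m_a=O(\tau_0)$. If the process reaches time $1$, then \eqref{eq:crit} gives
\[
Z(1)=-\tau_0h+\tau_0\diag(t^2\bar Ah)+O(\tau_0^2)=O(\tau_0^2).
\]

\emph{Step 2: $\bar Y_a$ and $\rho$.} We have $n_ah(a)\bar Y_a=\tr\one_aV=\sum_jh_jV^a_{jj}$, and
\[
\nabla\tr\one_aV=2\tr R(V^ahG)_S+\tr RV_SRV^a_S .
\]
The first term, together with the motion between jumps, contributes $2\tr V^ahG\cE\lesssim\|\cE\|\tr G^3$ to the drift. In the second, split each factor into its diagonal and off-diagonal parts. A product has zero trace unless an even number of its factors are off-diagonal. With \eqref{eq:R} this gives
\[
\tr RV_SRV_S^a-t^2(Y_iV^a_{jj}+Y_jV^a_{ii})\lesssim\rho^{-2}(\eta_{ij}+\Delta_i^2+\Delta_j^2)+V_{ij}^2+(V^a_{ij})^2 .
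\]
The main term has $\rsum$ at most $\nu\tr\one_aV$, which is cancelled by $\dot\rho=-\nu\rho$. So the drift of $\rho\bar Y_a$ is bounded above by a quantity $\lesssim n^{-1/2}\tau^{-5/2}$. Also
\[
\nabla(\rho\bar Y_a)\lesssim\frac\rho n\big(|(V^ahG)_{ij}|+|(V^ahG)_{ji}|\big)+\frac{|\Delta_i|+|\Delta_j|}{n^{2/3}\rho}+\frac1{n\rho}\lesssim\frac1{n^{2/3}\tau},
\]
and therefore $\Gamma(\rho\bar Y_a)\lesssim n^{-1}\tau^{-4}+n^{-14/15}\tau^{-2}$. By (F),
\[
\rho\bar Y_a\le(1+\tau_0)^{-2}+e(s),\qquad e(s)\lesssim n^{-1/2}\tau^{-3/2}+n^{-7/15}\tau^{-1/2}.
\]
Here $e=o(1)$ and $\int_0^1e=o(\tau_0)$. By \eqref{eq:crit}, $-\dot\rho=\rho\nu\le(1+O(n^{-1/3}))\max_a\rho\bar Y_a$. Hence $\rho\ge1-s+\frac32\tau_0s-o(\tau_0)>\tau$. So, with overwhelming probability, the first two conditions in \eqref{eq:stop} do not cause the stop.

\emph{Step 3: the third moment.} Let $X=n^{-1}\rho^3\tr(hG)^3$ and $U=GhGhG\succeq0$. Then
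\[
\nabla\tr(hG)^3=3\tr R(GhU)_S+3\tr RV_SRU_S+\tr(RV_S)^3 .
\]
The first term and the motion of $G$ between jumps contribute at most $C\|G\|\|\cE\|\le\fn$ to $\cL X$. For the second term,
\[
(RV_SR)_{jj}-t^2Y_i\lesssim\frac{\eta_{ij}+|\Delta_i|}\rho,\qquad(RV_SR)_{ij}\lesssim|V_{ij}|+\frac{|\Delta_i|+|\Delta_j|}\rho .
\]
Since $\|U\|_F\le\tr U\le\tr(hG)^3$, it contributes at most $3\nu X+\fn$, and $3\nu X$ is cancelled by the derivative of $\rho^3$. By the parity rule of Step 2, $\rho^3\tr(RV_S)^3\lesssim|\Delta_i|+|\Delta_j|+\rho|V_{ij}|$, which contributes $\fn$. So $\cL X\le\fn$. Moreover
\[
\nabla X\lesssim n^{-1}\rho^3|(GhU)_{ij}|+n^{-1/3}(|\Delta_i|+|\Delta_j|)+n^{-2/3}\lesssim n^{-1/3},
\]
and $\Gamma X\lesssim n^{-1/3}\tau^{-2}+n^{-4/15}$. By (F), $X\le X(0)+o(1)$, which settles the third condition.

\emph{Step 4: $\bar S_a$.} Fix $x\in\cX$ and let $u=Gx$. Then $\nabla u=b_iG_i+b_jG_j$ with $(b_i,b_j)^T=Ru_S$, and \eqref{eq:R} gives
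\begin{equation}\label{eq:bi}
|b_i|\le C(|u_j|+|\Delta_ju_i|),\qquad|b_i-tu_j|\le C(\eta_{ij}|u_j|+|\Delta_ju_i|).
\end{equation}
Write $\nabla u=t(u_jG_i+u_iG_j)+\tilde u$. Then
\begin{equation}\label{eq:du}
\begin{gathered}
\rsum\|\tilde u\|_2^2\lesssim n^{-3/5}\tau^{-1}Y_x,\qquad\rsum\|\tilde u\|_4^4\lesssim n^{-3/5},\\
\rsum(\nabla u_v)^2\lesssim n^{-1}\tau^{-2}+n^{-3/5}\sum_iu_i^2G_{iv}^2 .
\end{gathered}
\end{equation}
The main part of $\nabla u$ contributes to $\rsum\sum_vh_v(\nabla u_v)^2$ the amount
\[
t^2\sum_{i\ne j}\bar A_{ij}(u_j^2Y_i+u_iu_jV_{ij})\le\big(\nu+Cn^{-1}\|V\|_F\big)Y_x\le(\nu+\fn)Y_x .
\]
With \eqref{eq:E}, \eqref{eq:du} and the triangle inequality, this gives $\cL(\rho Y_x)\le\fn\,\rho Y_x$.

For any fixed $\gamma>0$, Young's inequality gives
\[
\nabla(u_v^4)\le4u_v^3\nabla u_v+(1+\gamma)t^4(u_j^4G_{iv}^4+u_i^4G_{jv}^4)+C_\gamma\big(u_v^2(\nabla u_v)^2+u_i^2u_j^2G_{iv}^2G_{jv}^2+\tilde u_v^4\big).
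\]
Multiply by $h_v$, sum over $v$ and apply $\rsum$. The linear term, with the motion between jumps, is $\lesssim\|u\|_3^3\,n^{-1/2}\tau^{-3/2}\le\fn$. The last bracket gives $\fn$ by \eqref{eq:du} and $\sum_vG_{iv}^2G_{jv}^2\lesssim1$. Choosing $\gamma$ small and using \eqref{eq:crit}, we obtain
\begin{equation}\label{eq:LS}
\cL S_x\le\vartheta S^*S_x+\fn,\quad\text{where } S^*=\max_a\bar S_a,\qquad\text{and hence}\qquad\cL N_x\le(C+\fn)N_x .
\end{equation}
The matrix $(|G_{vw}|^3)$ has row sums, and hence norm, $\lesssim\tau^{-1/2}$. So
\[
\nabla\bar S_a\lesssim\frac1n\sum_{v,w}\big(|G_{vw}|^3|\nabla G_{vw}|+(\nabla G_{vw})^4\big)\lesssim n^{-1}\tau^{-3/2},\qquad\Gamma\bar S_a\lesssim n^{-1}\tau^{-3}.
\]
By (F), $S^*(s)\le1+o(1)+\vartheta\int_0^s(S^*)^2$. Therefore $S^*\le(1-\vartheta)^{-1}+o(1)$.

\subsection{Individual columns and entries}
Let $p\ge4$ be any fixed even integer.

\emph{Step 5: $N_x$.} With $u=Gx$ as above, define
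\[
\gamma_{xi}=\frac{\rho|u^ThG_i|+\sum_v|u_v|^3|G_{iv}|}{N_x+N_i}\le C,\qquad w_{xij}=\gamma_{xi}|u_j|+|\Delta_ju_i|\le C .
\]
Expanding $Y_x$ and $S_x$ and using \eqref{eq:bi}, we get
\[
|\nabla N_x|\le C\big(u_j^2N_i+w_{xij}(N_x+N_i)\big)+(i\leftrightarrow j).
\]
Both $\sum_i\gamma_{xi}^2$ and $\sum_x\gamma_{xi}^2$ are $\lesssim n^{2/3}/\tau$. For the first term in the numerator this follows from the bound on $\|G\|$. For the second, both sums are $\lesssim\tau^{-2}$, by Minkowski's inequality and by the norm bound on $(|G_{vw}|^3)$ respectively. It follows that
\[
\frac1n\sum_{i,j}w_{xij}^2\le\fn\quad\text{for each }x,\qquad\frac1n\sum_{x,j}w_{xij}^2\le\fn\quad\text{for each }i .
\]
Let $\Phi_p=n^{-1}\sum_{x\in\cX}N_x^p$. We use the inequality
\begin{equation}\label{eq:taylor}
(y+y')^p\le y^p+py^{p-1}y'+C_p(y^{p-2}y'^2+y'^p).
\end{equation}
Together with \eqref{eq:LS} and $\sum_ju_j^{2p}\le C_p\sum_ju_j^4\le C_pN_x$, it gives
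\[
\cL\Phi_p\le C_p\big[(1+\fn)\Phi_p+\Phi_{p-1}\Phi_2+\Phi_1\Phi_p\big].
\]
By H\"older's inequality $\Phi_{p-1}\Phi_2\le\Phi_1\Phi_p$, and $\Phi_1\le C$ by \eqref{eq:stop}. So (G) gives $\E\Phi_p\le C_p$ at the stop. As $p$ is arbitrary, $\max_xN_x<n^\eps$ there with overwhelming probability.

\emph{Step 6: the vectors $\be_a$.} Let $u=G\be_a$ and $X=\sum_v(1+(n^{1/3}u_v)^p)$, and apply \eqref{eq:taylor} to each term. The linear terms contribute at most $C_p\fn X$ to $\cL X$, by \eqref{eq:E}. So do the quadratic terms, by \eqref{eq:du} and the bound $\sum_{v,i}u_v^{p-2}u_i^2G_{iv}^2\lesssim\tau^{-1}\|u\|_p^p$, which follows from Young's inequality. Finally, by \eqref{eq:bi},
\[
\rsum\|\nabla u\|_p^p\le\frac{C_p}n\sum_{i,j}(u_j^p+\Delta_j^2u_i^p)S_i\le C_p\|u\|_p^p .
\]
By (G), $\E X\le C_pn$, so $\|G\be_a\|_\infty<n^{\eps-1/3}$ with overwhelming probability. Consequently $\be_a^TG\be_b$ has jumps $\lesssim n^{-2/3}$, and \eqref{eq:R} gives $\Gamma(\be_a^TG\be_b)\lesssim n^{-1}\tau^{-2}+n^{-14/15}$. By \eqref{eq:E} and (F), $\be_a^T(G-I)\be_b\lesssim\tau_0$. In particular $\be_a^TG\be_a<C_1$.

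\emph{Step 7: $\Psi$.} Let $J_v=\nabla G_{vv}$. Then $|J_v|\le C(|G_{vi}G_{vj}|+|\Delta_j|G_{vi}^2+|\Delta_i|G_{vj}^2)$, so
\begin{equation}\label{eq:J}
\rsum J_v^k\le\frac Cn\Big(\|G_v\|_k^{2k}+S_v\sum_j\Delta_j^k\Big)\qquad(k=2,4).
\end{equation}
Put $W=\sum_v(\Delta_v^2J_v^2+\varphi(J_v))$. From \eqref{eq:J} and $n^{-1}\sum_vS_v\le C$,
\[
\rsum\sum_v\Delta_v^2J_v^2\lesssim n^{2/5}(n^{-1}\tau^{-2}+n^{-3/5})\le\fn,\qquad\rsum\sum_v\varphi(J_v)\le C\Psi+\fn .
\]
Also $W\le C\sum_vJ_v^2\le Cn^\eps\le C\Psi$. We have $\nabla\Psi=\sum_v\varphi'(\Delta_v)J_v+O(W)$, so Cauchy--Schwarz gives $|\nabla\Psi|\le C\sqrt{\Psi W}\le C\Psi$. By \eqref{eq:E}, the linear part of $\cL\Psi$ is
\[
\lesssim n^{-1/2}\tau^{-3/2}\sum_v|\varphi'(\Delta_v)|\lesssim n^{-1/5}\tau^{-3/2}\le\fn .
\]
By \eqref{eq:taylor}, $\cL\Psi^p\le C_p(1+\fn)\Psi^p$. Since $\Psi(0)\le2n^{2\eps}$, (G) shows that $\Psi<n^{3\eps}$ with overwhelming probability.

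\emph{Step 8: the diagonal entries.} Call a jump $J_v$ large if $|J_v|>n^{-0.01}$. By \eqref{eq:J} with $k=4$, large jumps at $v$ occur at rate $\lesssim n^{-0.96}$. So the probability that some node has two large jumps is $\lesssim n^{-0.92}$. Apply (F) to $G_{vv}$ minus the sum of its large jumps, using \eqref{eq:E} and \eqref{eq:J} with $k=2$. With overwhelming probability this process stays at $1+o(1)$ for all $v$.

It remains to bound the first large jump at $v$. Just before it, $G_{vi}^2\le(1+o(1))G_{ii}$ for all $i$. For a safe pair of the first kind, \eqref{eq:jump} gives $|J_v|\le C_0$, where $C_0$ depends only on $\lim d$. For a safe pair of the second kind, with $\kappa$ small, it gives $|J_v|\le t^2C_1+2\sqrt{C_1}+1$. Since $\lim t^2<1$, we can choose $C_1$ so that both bounds are at most $C_1-3$. Then $G_{vv}<C_1$ throughout.

Thus, outside an event of probability $\lesssim n^{-0.92}$, no condition in \eqref{eq:stop} fails and no unsafe pair rings. Lemma~\ref{lem:flow} holds with $Z=Z(1)$. \qed

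\section{Proof of Proposition~\ref{prop:loop}}\label{app:loop}

In this appendix $O(\cdot)$, like $\lesssim$, allows factors $n^{o(1)}$.

\subsection{Deleting a node}
Let $o=n$ and let $S$ be the set of its neighbors. The superscript $\circ$ refers to the graph without $o$, and $\E_o$ averages over $c_o$ and $S$. Let $p=(\bar A_{io})_{i<n}$. Given $c_o$, the nodes belong to $S$ independently, with probabilities $p_i+O(n^{-2})$. The correction $O(n^{-2})$ is absorbed by all errors below. Put
\[
\Theta=G^\circ_S-I,\qquad\Xi=(I+t^2\Theta)^{-1},\qquad\zeta=n^{-1/3}+\sum_z\sum_{i,j\in S}|\Theta_{ij}(z)|,
\]
where $z$ runs over the finitely many spectral parameters in use. On $\Omega^\circ$, \eqref{eq:b1} gives
\begin{equation}\label{eq:zeta}
\E_o\zeta^2\lesssim n^{-3/5},\qquad\E_o\zeta^4\lesssim n^{-1},\qquad\text{and so}\qquad\E_o\zeta^3\lesssim n^{-4/5}.
\end{equation}

We expand on the event $\Omega\cap\Omega^\circ\cap\{|S|\le\log n,\ \zeta\le1/4\}$, whose complement has probability $\lesssim n^{-0.9}$. In the normalization of \eqref{eq:L} and \eqref{eq:S}, every quantity that we expand is $\lesssim n^{2/3}$ on $\Omega$, and its expansion is $\lesssim n^{2/3}(1+|S|)^C$ on $\Omega^\circ$. We may therefore pass between the indicators of $\Omega$, of $\Omega^\circ$ and of this event at a cost $O(n^{-1/5})$, and we do so without comment.

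Since $np$ is a type function, \eqref{eq:b2} gives $\|G^\circ p\|_\infty\lesssim n^{-5/6}$, $\|G^\circ p\|_2\lesssim n^{-1/3}$ and $p^TG^\circ p\lesssim n^{-1}$. Hence, for every node $j$, type function $W$ and set $\mathcal I$ of bounded size,
\begin{equation}\label{eq:single}
\sum_{i\notin\mathcal I}p_iG^\circ_{ij}\lesssim n^{-5/6},\qquad\sum_{i\notin\mathcal I}p_i\big(G^\circ(z)WG^\circ(z')\big)_{ij}\lesssim n^{-1/6}.
\end{equation}
We use \eqref{eq:single} whenever, in a sum over nodes of $S$, an index of an off-diagonal factor occurs in no other factor.

The minor of $M$ without $o$ is $M^\circ$ with $t^2/(1-t^2)$ added to the diagonal entries in $S$. By the Woodbury formula, its resolvent is $\hat G=G^\circ-t^2G^\circ_{\cdot S}\Xi G^\circ_{S\cdot}$. In particular
\[
\hat G_{\cdot S}=(1-t^2)G^\circ_{\cdot S}\Xi,\qquad\hat G_S=(1-t^2)\big(I+(1-t^2)\Theta\Xi\big).
\]
The off-diagonal part of column $o$ of $M$ is $tp-\frac t{1-t^2}\one_S$. The Schur complement formula gives
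\begin{equation}\label{eq:schur}
\begin{gathered}
G=\begin{pmatrix}\hat G&0\\0&0\end{pmatrix}+G_{oo}\binom\chi1\binom\chi1^{T},\qquad\chi=tG^\circ_{\cdot S}\Xi\big(\one+t^2(G^\circ p)_S\big)-tG^\circ p,\\
1/G_{oo}=1-z-t^2\one^T\Theta\Xi\one+O(n^{-5/6}).
\end{gathered}
\end{equation}
Note that the term proportional to the degree $|S|$ has cancelled in the last line. Expanding to second order,
\begin{equation}\label{eq:Delta}
\Delta_o=z+t^2\one^T\Theta\one+t^4\sum_{j\ne k}(\Theta\one)_j(\Theta\one)_k+O(\zeta^3+n^{-5/6}).
\end{equation}
The matrix $G-G^\circ\oplus1$ has trace norm $\lesssim n^{1/3}$, and for a type function $W$,
\begin{equation}\label{eq:trace}
\tr W(G-I)-\tr W(G^\circ-I)=t^2\sum_{i\ne j\in S}(G^\circ WG^\circ)_{ij}+O(n^{1/3}\zeta).
\end{equation}

For a type function $f$ put $y=G^\circ f$ and $g=t(\one^Ty_S-p^Ty)$. Then $g\lesssim n^{1/6}$, and its mean given $c_o$ is $O(n^{-5/6})$. Define $\tilde y,\tilde g$ from $\tilde f$ in the same way, and write $f_o=f(c_o)$. From \eqref{eq:schur} we get $\|Gf-y\oplus0\|_2\lesssim n^{1/3}$ and
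\begin{gather}
\sum_{v\ne o}G_{ov}f(c_v)=g+t^2(\one^T\Theta\one)g-t^3\one^T\Theta y_S+O(n^{1/6}\zeta^2),\label{eq:row}\\
f^T(G-I)\tilde f-f^T(G^\circ-I)\tilde f=f_o\tilde g+\tilde f_og+\big(g\tilde g-t^2y_S^T\tilde y_S\big)+O(n^{1/3}\zeta).\label{eq:iso}
\end{gather}
In particular $s$ and $\cM$, which are $\lesssim1$ by \eqref{eq:b2}, change by $O(n^{-1/3})$ when $o$ is deleted.

\subsection{Averaging over types}
The next lemma says that a type function $W$ acts at the edge like the scalar $\av{Wh}$.

\begin{lemma}\label{lem:avg}
Let $W,f,\tilde f$ be type functions, and let $X_i$ be one of
\[
n^{1/3}\Delta_i(z),\qquad n^{-1/3}\big(G(z)\diag(f)G(z')\big)_{ii},\qquad n^{-1/3}(G(z)f)_i(G(z')\tilde f)_i .
\]
Then $\one_\Omega\,n^{-1}\sum_i\big(W(c_i)-\av{Wh}\big)X_i$ has $L^2$ norm $\lesssim n^{-1/12}$.
\end{lemma}

\begin{proof}
The function $W-\av{Wh}$ is orthogonal to $h$. So it suffices to bound $U=n^{-1}\sum_i\phi_k(c_i)X_i$ for $k\ge2$. In all three cases $U\lesssim1$, $U-U^\circ\lesssim n^{-1/3}$ and $\E_o|X_o|\lesssim n^{1/30}$, by the bounds above. Moreover
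\[
\E_o[X_o\mid c_o]=t^2\sum_ip_iX_i^\circ+O(n^{-1/6}).
\]
In the first case this follows from \eqref{eq:Delta}, \eqref{eq:zeta} and \eqref{eq:single}. In the second, \eqref{eq:schur} gives
\[
X_o=n^{-1/3}t^2\sum_{i,j\in S}\big(G^\circ(z)\diag(f)G^\circ(z')\big)_{ij}+O(\zeta),
\]
and \eqref{eq:single} removes the terms $i\ne j$. In the third, \eqref{eq:row} gives $X_o=n^{-1/3}g\tilde g+O(n^{-1/6}+\zeta)$, and we compute the covariance of $g$ and $\tilde g$.

Since $\sum_a\pi_a\phi_k(a)P_{ab}=\mu_k\phi_k(b)$, exchangeability of the nodes gives
\[
\E\one_\Omega|U|^2=\E\one_\Omega\,\phi_k(c_o)X_o\bar U=t^2\mu_k\E\one_\Omega|U|^2+O(n^{-1/6}).
\]
By irreducibility, $\limsup t^2\mu_k<1$, and the lemma follows.
\end{proof}

Given $c_o=a$, the type function $W^a=nt^2p$ has $\av{W^ah}=h(a)+O(n^{-1/3})$. By Lemma~\ref{lem:avg}, we may replace each $W^a$ by $h(a)$ in
\begin{equation}\label{eq:replace}
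\begin{gathered}
n^{-2/3}\tr W^a(G-I),\qquad n^{-4/3}f^TG(z)W^aG(z')\tilde f,\\
n^{-4/3}\tr W^aG(z)W^aG(z'),\qquad n^{-2}\tr W^aG(z)W^aG(z')^2,
\end{gathered}
\end{equation}
with an error $O(n^{-1/12})$ in $L^2$. For the third quantity we apply the lemma twice. The fourth follows from the third by Cauchy's formula in $z'$. All four are $\lesssim1$ and change by $O(n^{-1/3})$ when $o$ is deleted.

\subsection{Proof of \eqref{eq:L}}
Let $F=\prod_js(w_j)$, $F_j=\prod_{i\ne j}s(w_i)$, $z=z(w)$ and $z_j=z(w_j)$. Put
\[
m=\frac1n\sum_i\Delta_i=\frac{\beta-s(w)}{\sigma n^{1/3}},\qquad m_h=\frac1n\sum_ih(c_i)\Delta_i .
\]
By exchangeability, $\E\one_\Omega(h_o\Delta_o-m_h)F=0$. We split
\[
(h_o\Delta_o-m_h)F=(h_o\Delta_o-m_h^\circ)F^\circ+(h_o\Delta_o-m_h^\circ)(F-F^\circ)-(m_h-m_h^\circ)F
\]
and compute each expectation up to $O(n^{-3/4})$. The third term is negligible by \eqref{eq:trace}, \eqref{eq:single} and \eqref{eq:zeta}.

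For the first term, use \eqref{eq:Delta}. Its quadratic part is a sum of products $\Theta_{ij}\Theta_{kl}$ with $j\ne k$. Apart from $\Theta_{jj}\Theta_{kk}$ and $\Theta_{jk}^2$, each product has an off-diagonal factor with an index that occurs only once, and is removed by \eqref{eq:single}. So is the off-diagonal part of $\one^T\Theta\one$. Hence
\[
\E_o[\Delta_o\mid c_o]=z+t^2\sum_ip_i\Delta^\circ_i+\Big(t^2\sum_ip_i\Delta^\circ_i\Big)^2+t^4\sum_{i,j}p_ip_j(G^\circ_{ij})^2+O(n^{-4/5}).
\]
Multiply by $h_o$ and average over $c_o$. The linear sum becomes $t^2d\,m_h^\circ$, and $t^2d-1=-2\alpha n^{-1/3}+O(n^{-2/3})$. By Lemma~\ref{lem:avg} and \eqref{eq:replace}, the quantity $\E_o[h_o\Delta_o]-m_h^\circ$ equals, up to $O(n^{-3/4})$ in $L^1$,
\begin{align*}
&z-2\alpha n^{-1/3}\av{h^2}m+\sigma^3\big(m^2+n^{-2}\tr G^2\big)\\
&\qquad=\sigma n^{-2/3}\big[\beta^2-w-2\beta(\beta-s)+(\beta-s)^2+s'\big]=\sigma n^{-2/3}(s^2+s'-w).
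\end{align*}

For the second term, $\Delta_o=t^2\one^T\Theta\one+O(\zeta^2)$ and $m_h^\circ\lesssim\zeta$. By \eqref{eq:trace},
\[
F-F^\circ=-\sigma n^{-2/3}t^2\sum_jF_j^\circ\sum_{k\ne l\in S}\big(G^\circ(z_j)^2\big)_{kl}+O(n^{-1/3}\zeta).
\]
The error terms contribute $O(n^{-1/3}\E_o\zeta^2)$. By \eqref{eq:single}, the only remaining products that matter pair $(G^\circ(z_j)^2)_{kl}$ with $\Theta_{kl}$ or $\Theta_{lk}$. By \eqref{eq:replace} they give
\[
-2\sigma n^{-2/3}\sum_jF_j\,\sigma^3n^{-2}\tr G(z)G(z_j)^2=2\sigma n^{-2/3}\sum_jF_j\,\partial_{w_j}s[w,w_j].
\]
Adding the two terms and dividing by $\sigma n^{-2/3}$ proves \eqref{eq:L}.

\subsection{Proof of \eqref{eq:S}}
Let $F=\Psi\prod_jT_j$ and $F_j=\Psi\prod_{i\ne j}T_i$. Since $\av{hf_af_b}=\delta_{ab}$, Lemma~\ref{lem:avg} gives
\[
T_{ab}(w)=-\sigma n^{-2/3}\sum_{u\ne v}f_a(c_u)G_{uv}f_b(c_v)+O(n^{-1/12})
\]
in $L^2$. Let $\mathcal R$ be the left side of \eqref{eq:row} for $f=f_b$ and $z=z(w)$, and let $y^*,g^*$ be the corresponding $y,g$. By exchangeability,
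\begin{equation}\label{eq:exch}
\E\one_\Omega T_{ab}(w)F=-\sigma n^{1/3}\E\one_\Omega\,f_a(c_o)\,\mathcal RF+O(n^{-1/12}).
\end{equation}
Until the last step, expectations are over $S$, given $c_o$.

First we show that $\mathcal RF^\circ$ is negligible. In \eqref{eq:row}, the diagonal entries of $\Theta$ contribute to the mean the difference of $t^3\sum_ip_i(1-p_i)\Delta_i^\circ y^*_i$ and $t^3\sum_ip_i\Delta_i^\circ y^*_i$, up to $O(n^{-5/6})$. This difference is itself $O(n^{-5/6})$. The off-diagonal entries contribute $O(n^{-2/3})$, by \eqref{eq:single}. The remainder has mean $\lesssim n^{1/6-3/5}$. So $n^{1/3}\E\mathcal R\lesssim n^{-1/10}$.

In $\mathcal R(F-F^\circ)$, replace $\mathcal R$ by $g^*$, expand $F-F^\circ$ to first order, and drop the errors in \eqref{eq:trace} and \eqref{eq:iso}. In \eqref{eq:exch} this costs $O(n^{1/6}\E\zeta)=O(n^{-2/15})$. The variation of $s$ contributes $O(n^{-1/3})$, because
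\[
\E\Big[g^*\sum_{i\ne j\in S}\big((G^\circ)^2\big)_{ij}\Big]\lesssim1
\]
by \eqref{eq:single}. The bracket in \eqref{eq:iso} is also negligible. Indeed, the variance and the third central moment of $\one\{i\in S\}$ differ by $O(n^{-2})$, so
\[
\E\big[g^*\big(g\tilde g-t^2y_S^T\tilde y_S\big)\big]\lesssim n^{-1/2}.
\]

Only the terms $f_o\tilde g+\tilde f_og$ of \eqref{eq:iso} remain, taken at $z_j=z(w_j)$ with $f=f_{a_j}$ and $\tilde f=f_{b_j}$. For the first of them,
\[
\E[g^*\tilde g]=t^2\sum_ip_iy^*_i\tilde y_i+O(n^{-2/3})=\frac1nf_b^TG^\circ(z)W^{c_o}G^\circ(z_j)f_{b_j}+O(n^{-2/3}).
\]
Replace $W^{c_o}$ by $h(c_o)$ using \eqref{eq:replace}, and average over $c_o$. The contribution to \eqref{eq:exch} is the expectation of
\[
F_j\av{hf_af_{a_j}}\,\sigma^2n^{-4/3}f_b^TG(z)G(z_j)f_{b_j}=F_j\,\delta_{aa_j}\cM_{bb_j}[w,w_j].
\]
In the same way, the term $\tilde f_og$ gives $F_j\,\delta_{ab_j}\cM_{ba_j}[w,w_j]$. This proves \eqref{eq:S}. \qed

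\end{document}
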